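# A square-root law for Markov approximations of band-limited Matérn fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a stationary Gaussian Markov field of large order $K$ can reproduce the covariance of a band-limited Matérn field on $\mathbb R^d$. Order $K$ means that the spectral density is the reciprocal of a polynomial of degree at most $2K$. The error is the largest deviation over the lags $|x|\le T$, with the bandwidth normalised to one. The truncated Taylor series of Roininen, Lasanen, Orispää and Särkkä is shown to have an error of exact order $K^{-1}\log K$. We prove that the least possible error is $K^{-d-1}\exp(-\Theta(K^2/T))$, up to constant factors, for $T\ge K$, and $(\Theta(T/K))^{2K}$ for $1\le T\le K$. Hence the best rate over all lags is $K^{-d-1}$. For small $\varepsilon$ and $\log(1/\varepsilon)\le T\le\varepsilon^{-1/(d+1)}$, the order needed for the error $\varepsilon$ is comparable to $\sqrt{T\log(1/\varepsilon)}$. Finally, we obtain the same bounds for stationary lattice fields with stencil radius $K$, uniformly in the step $h\le1$, when $T$ exceeds a constant multiple of $K$.

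## 1. Introduction

The object of this paper is the band-limited Matérn field $X$ on $\mathbb R^d$, the zero mean stationary Gaussian field with covariance function

$$
C_X(x)=\frac1{(2\pi)^d}\int e^{-ix\cdot\xi}f(\xi)\,d\xi,\qquad f(\xi)=\frac{1_B(\xi)}{(1+|\xi|^2)^{\alpha}},
$$

where $B$ is the closed unit ball. It solves $(1-\Delta)^{\alpha/2}X=W$, where $W$ is white noise with the frequencies outside $B$ removed. Except in Section 2, $\alpha$ may be any real number, so the sinc covariance is included. We have set the bandwidth $\kappa$ and the noise level $\sigma$ equal to one. For other values, all lengths below are multiplied by $\kappa$ and all errors by $\sigma^2\kappa^{d-2\alpha}$.

Spectral densities that are reciprocals of polynomials give Markov fields (Rozanov 1977 [15]), and these have sparse precision matrices after discretisation. By a *Markov model of order $K$* we mean an even polynomial $p\ge0$ on $\mathbb R^d$, of total degree at most $2K$, such that $1/p$ is integrable. We write

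$$
C_p(x)=\frac1{(2\pi)^d}\int\frac{e^{-ix\cdot\xi}}{p(\xi)}\,d\xi,\qquad E_K(T)=\inf_p\,\sup_{|x|\le T}|C_p(x)-C_X(x)| .
$$

Only the lags $|x|\le T$ matter on a domain of diameter $T$. We allow $T=\infty$.

Roininen et al. 2014 [14] took for $p$ a Taylor polynomial of $(1+|\xi|^2)^\alpha$. They proved that $C_p$ converges uniformly to $C_X$ along suitable orders [14, Theorem 4.3], but gave no rate. We determine that rate, and how much can be gained by any other choice of $p$. Our main result is that, for all large $K$,

$$
cK^{-d-1}e^{-CK^2/T}\le E_K(T)\le CK^{-d-1}e^{-cK^2/T},\qquad K\le T\le\infty, \tag{1}
$$

$$
(cT/K)^{2K}\le E_K(T)\le (CT/K)^{2K},\qquad 1\le T\le K. \tag{2}
$$

Thus a model of order $K$ can be exponentially accurate on domains much larger than $K$. This gain ends when $T$ reaches $K^2$. In the plane, the Taylor rate $K^{-1}\log K$ over all lags can be improved to $K^{-3}$, and no further.

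Earlier approximations have mostly aimed at the Matérn field without a band limit. Lindgren et al. 2011 [11] fitted a polynomial of low degree. Bolin and Kirchner 2020 [1] and Bolin et al. 2024 [2] obtained root-exponential rates with rational spectral densities, which are not Markov models in the above sense. Levin and Saff 1988 [10] and Leviatan et al. 1989 [9] proved Jackson-type estimates for reciprocals of polynomials on an interval. Their estimates concern norms of the spectral error, so they do not see the cancellation responsible for the dependence on $d$ and $T$ in (1). We know of no earlier lower bound for $E_K(T)$, nor of upper bounds of the form (1).

Our upper bounds use moment matching by an entropy functional. This method is developed in Byrnes and Lindquist 2006 [4] and Ringh et al. 2016 [13], and our functional is a weighted form of the one in Enqvist and Karlsson 2008 [5]. The new step is a choice of weight, with an estimate showing that it confines the spectral error to the edge of the band. The lower bounds test the differential equation for $C_p$ against the difference of two translates of one function. That function is built from products of sinc functions, as in Ingham 1934 [6], and has the shape of Knapp's example in Fourier restriction theory (see [16]).

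Section 2 contains the error of the Taylor series. The upper bounds are proved in Section 3 and the lower bounds in Section 4. In Section 5 we pass to lattices. Throughout, $c$, $C$ and $K_0$ are positive constants that depend only on $d$ and $\alpha$ and may change from line to line.

## 2. Error of the truncated Taylor series

Let $a_k=\binom\alpha k$ and $P_K(t)=\sum_{k=0}^Ka_kt^k$. We denote by $C_X^K$ the covariance with spectral density $1/P_K(|\xi|^2)$. Its error comes from an effective band that is slightly too wide.

**Theorem 2.1.** *Let $\alpha>d/2$ be a non-integer, and let $K\to\infty$ with $K-\lfloor\alpha\rfloor$ odd. Then, uniformly in $0\le T\le\infty$,*

$$
\sup_{|x|\le T}|C_X^K(x)-C_X(x)|=\frac{|\mathbb S^{d-1}|\,(\alpha+1)}{(2\pi)^d\,2^{\alpha+1}}\,\frac{\log K}{K}+O(K^{-1}).
$$

*Proof.* For these $K$ we have $a_{K+1}<0$. In the integral form of the Taylor remainder, the substitution $s=t(1-u)/(1+ut)$ gives

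$$
P_K(t)-(1+t)^\alpha=(K+1)|a_{K+1}|\,t^{K+1}(1+t)^\alpha\int_0^1\frac{u^K\,du}{(1+ut)^{\alpha+1}} .
$$

Put $t_K=|a_{K+1}|^{-1/(K+1)}$. The right-hand side lies between $(t/t_K)^{K+1}(1+t)^{-1}$ and $(t/t_K)^{K+1}(1+t)^\alpha$. Therefore

$$
\Big|\frac1{P_K(t)}-\frac{1_{[0,t_K]}(t)}{(1+t)^\alpha}\Big|\le
\begin{cases}(t/t_K)^{K+1},&t\le t_K,\\ (1+t)(t_K/t)^{K+1},&t>t_K.\end{cases}
$$

Since $|a_{K+1}|\sim K^{-\alpha-1}/|\Gamma(-\alpha)|$, we have $t_K=1+(\alpha+1)K^{-1}\log K+O(K^{-1})$. The bound above has integral $O(K^{-1})$ against $t^{d/2-1}dt$.

So, up to a uniform error $O(K^{-1})$, the difference $C_X^K-C_X$ is the covariance with spectral density $(1+|\xi|^2)^{-\alpha}$ on the shell $1<|\xi|^2\le t_K$. The modulus of that covariance is largest at $x=0$, where it has the stated value. ∎

## 3. Approximating band-limited covariances by moment matching

We proceed in two steps. First we correct a given polynomial so that its reciprocal has prescribed moments. Then we concentrate the correction at the edge of the band. The variable $t$ stands for $|\xi|^2$.

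**Lemma 3.1.** *Let $w(t)=1$ or $w(t)=t^{-1/2}$, let $g$ be positive and continuous on $[0,1]$, and let $L\ge0$ be an integer. Let $P_0$ and $H$ be polynomials, positive on $[0,\infty)$, with $\deg P_0\ge\deg H+L+2$. Then there is a polynomial $q$ of degree at most $L$ such that $P=P_0+Hq$ is positive on $[0,\infty)$ and*

$$
\int_0^\infty\frac{t^j}{P}\,w\,dt=\int_0^1t^jg\,w\,dt,\qquad 0\le j\le L. \tag{3}
$$

*Proof.* Let $\mathcal Q$ be the closed convex set of real polynomials $q$ of degree at most $L$ with $P_0+Hq\ge0$ on $[0,\infty)$. We use the norm $\|q\|=\sup_{t\ge0}|q(t)|(1+t)^{-L}$. On $\mathcal Q$, consider the convex functional

$$
J(q)=\int_0^1qg\,w\,dt-\int_0^\infty\frac1H\log\Big(1+\frac{Hq}{P_0}\Big)w\,dt .
$$

The second integrand is at most

$$
\frac wH\log\Big(1+\frac{\|q\|H(1+t)^L}{P_0}\Big)\le\|q\|\,\frac{(1+t)^Lw}{P_0},
$$

and the right-hand side is integrable. Hence $J$ is lower semicontinuous by Fatou's lemma. By dominated convergence, the second integral is at most $o(\|q\|)$ as $\|q\|\to\infty$. The members of $\mathcal Q$ are uniformly bounded below on $[0,1]$, so the first integral grows at least linearly in $\|q\|$. As $J(0)=0$, there is a minimiser $q$.

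Suppose that $P(t_0)=0$ for some $t_0\ge0$. For $0\le s<1$,

$$
\frac{d}{ds}J(sq)=\int_0^1qg\,w\,dt-\int_0^\infty\frac{q\,w}{P_0+sHq}\,dt .
$$

As $s\to1$, the part of the last integral where $q>0$ stays bounded. The other part tends to $-\infty$ by monotone convergence, because $q(t_0)<0$ and $w/P$ is not integrable near $t_0$. The derivative is therefore positive for some $s<1$. Convexity then gives $J(sq)>J(q)$ the wrong way round, namely $J(q)\ge J(sq)+(1-s)\frac{d}{ds}J(sq)>J(sq)$, which contradicts minimality.

Thus $P>0$. Since $P/P_0\to1$ at infinity, $P/P_0$ is bounded away from zero, and $q$ is an interior point of $\mathcal Q$. The vanishing of the gradient of $J$ at $q$ is (3). ∎

We now take for $H$ a Jackson-type kernel centred at $t=1$.

**Lemma 3.2.** *Let $K\ge K_0$, and let $L$ be even with $2d\le L\le K/40$. Set $n=\lfloor K/(2L+2)\rfloor$, so that $n\ge K/(6L)>6$. There is a polynomial $P$ of degree $K$, positive on $[0,\infty)$, such that*

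$$
\frac1{P(t)}=\big((1+t)^{-\alpha}+O(2^{-K/2})\big)1_{[0,1]}(t)+\eta(t), \tag{4}
$$

*where*

$$
\int_0^\infty t^j\eta\,\frac{dt}{\sqrt t}=0\quad(0\le j\le L),\qquad
\int_0^\infty|t-1|^j|\eta|\,\frac{dt}{\sqrt t}\le Cn^{-2j-2}\quad(j=0,L). \tag{5}
$$

*Proof.* Let $S$ be the Taylor polynomial of $(1+t)^{\alpha/2}$ at $t=1/2$ of degree $\lfloor(K-1)/2\rfloor$, and put $P_0=S^2+2^{-K}(1+t^K)$. Cauchy's estimates on $|t-1/2|\le1$ give $P_0=(1+t)^\alpha+O(2^{-K/2})$ on $[0,1]$. In particular, $P_0\ge c$ there.

With the Chebyshev polynomial $U_{n-1}(\cos\theta)=\sin n\theta/\sin\theta$, define

$$
R(t)=n^{-2}U_{n-1}(\sqrt t)^2,\qquad H=R^{2L+2}+n^{-4L-2},\qquad w=t^{-1/2}.
$$

Then $\deg H=(n-1)(2L+2)\le K-L-2$. On $[0,1]$ we have $0\le R\le\min\{1,n^{-2}(1-t)^{-1}\}$, and so $(1-t)^{2j}R^{2L+2}\le n^{-4j}R^2$ for $j\le L$. All zeros of $R$ lie in $[0,1)$, so $R$ is convex on $[1,\infty)$. As $R(1)=1$ and $R'(1)=(n^2-1)/3$, we get $R\ge1+n^2(t-1)/4$ there. Consequently,

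$$
\int_0^1(1-t)^{2j}Hw\,dt\le Cn^{-4j-2}\quad(j\le L),\qquad\int_1^\infty\frac wH\,dt\le4n^{-2}. \tag{6}
$$

Apply Lemma 3.1 with $g=1/P_0$, and set $\eta=1/P-1_{[0,1]}/P_0$. This gives (4) and the first part of (5). In particular, $\eta$ is orthogonal to the correction $q$ itself. On $[0,1]$ we have $\eta=-Hq/(PP_0)$, and everywhere $Hq<P$. Hence

$$
\int_0^1\frac{Hq^2}{PP_0}\,w\,dt=\int_1^\infty\frac qP\,w\,dt\le\int_1^\infty\frac wH\,dt\le4n^{-2}. \tag{7}
$$

The negative part $\eta_-$ vanishes outside the set where $t\le1$ and $q>0$. On that set $PP_0\ge P_0^2\ge c$. Let $j=0$ or $j=L$. Since $j$ is even and $\int(t-1)^j\eta\,w\,dt=0$, the Cauchy–Schwarz inequality gives

$$
\int_0^\infty|t-1|^j|\eta|w\,dt=2\int_0^1(1-t)^j\eta_-w\,dt
\le C\Big(\int_0^1\frac{Hq^2}{PP_0}w\,dt\Big)^{1/2}\Big(\int_0^1(1-t)^{2j}Hw\,dt\Big)^{1/2}.
$$

By (6) and (7), this is at most $Cn^{-2j-2}$. ∎

**Theorem 3.3.** *For $K\ge K_0$, the upper bounds in (1) and (2) hold. They are attained by isotropic models $p(\xi)=P(|\xi|^2)$.*

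*Proof.* Let first $T\ge K$. Let $L$ be the largest even integer not exceeding $\max\{2d,K^2/(800T)\}$, and take $P$ from Lemma 3.2. Since $L\ge K^2/(800T)-2$, it suffices to bound the error by a constant times

$$
\varepsilon_0=K^{-d-1}e^{-L/2}. \tag{8}
$$

Write $r=|x|$ and $\gamma=(d-1)/2$. In polar coordinates, (4) gives

$$
C_p(x)-C_X(x)=\frac{I(r)}{2(2\pi)^d}+O(2^{-K/2}),\qquad I(r)=\int_0^\infty F_r\,\eta\,\frac{dt}{\sqrt t},
$$

where $F_r(t)=t^\gamma\,\Omega(r\sqrt t)$ and $\Omega(z)=\int_{\mathbb S^{d-1}}e^{-iz\omega_1}d\omega$. Here $2^{-K/2}\le C\varepsilon_0$.

Set $s=L/(2L+r)$, so that $s\le1/2$ and $rs\le L$. The standard Bessel function estimate $|\Omega(z)|\le C(1+|z|)^{-\gamma}e^{|\operatorname{Im}z|}$ yields

$$
|F_r(t)|\le C\,\frac{(1+t)^\gamma}{(1+r)^{\gamma}}\quad(t\ge0),\qquad |F_r(t)|\le \frac{Ce^{L}}{(1+r)^{\gamma}}\quad(t\in\mathbb C,\ |t-1|\le s).
$$

Let $\Pi$ be the Taylor polynomial of $F_r$ at $t=1$ of degree $L-1$. With $y=|t-1|/s$, we claim that

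$$
|F_r(t)-\Pi(t)|\le C(1+r)^{-\gamma}e^L(2y)^L,\qquad t\ge0 .
$$

For $y\le1/2$ this follows from Cauchy's estimates. For $y\ge1/2$ we bound $\Pi$ and $F_r$ separately, using $\sum_{j<L}y^j\le2(2y)^L$, $1+t\le5y$ and $\gamma\le L$.

By (5), subtracting $\Pi$ from $F_r$ does not change $I(r)$. Since $n\ge K/(6L)$, we obtain

$$
|I(r)|\le\frac{C}{n^2(1+r)^\gamma}\Big(\frac{2e}{sn^2}\Big)^L\le\frac{C\,b^L}{n^2(1+r)^\gamma},\qquad b=\frac{200L(2L+r)}{K^2}.
$$

Suppose that $r\le K^2/(800L)$. Then $b\le1/2$, so $b^L\le2^{\gamma-L}b^\gamma$. Moreover, $b\le400L^2(1+r)/K^2$. Thus

$$
|I(r)|\le C\,2^{-L}(L/K)^{d+1}\le C\varepsilon_0 .
$$

If $L>2d$, this covers all $r\le T$. If $L=2d$ and $r>K^2/(800L)$, then (5) gives directly

$$
|I(r)|\le Cr^{-\gamma}\int_0^\infty(1+|t-1|^L)|\eta|\,\frac{dt}{\sqrt t}\le CK^{-(d-1)}n^{-2}\le C\varepsilon_0 .
$$

This proves the upper bound in (1).

Let now $1\le T\le K$. Write $t^{d/2-1}=t^kw(t)$, where $k=\lfloor(d-1)/2\rfloor$ and $w$ is one of the two weights in Lemma 3.1. Apply that lemma with $g=(1+t)^{-\alpha}$, $P_0=1+t^K$, $H=1$ and $L=K-2$. The radial functions $1/p$ and $f$ then have equal moments up to degree $2M$, where $M=K-2-k$. Taylor's formula for $e^{-ix\cdot\xi}$ gives, for $|x|\le T$,

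$$
|C_p(x)-C_X(x)|\le\frac{T^{2M}}{(2M)!}\int|\xi|^{2M}\Big(\frac1p+f\Big)d\xi=\frac{2T^{2M}}{(2M)!}\int|\xi|^{2M}f\,d\xi\le\Big(\frac{CT}K\Big)^{2K}. \qquad ∎
$$

## 4. Lower bounds for Markov approximations

We need a bound for the growth of polynomials outside the band. For $\zeta\in\mathbb C^d$, define $V(\zeta)\ge0$ by

$$
\cosh2V(\zeta)=|\zeta|^2+|\zeta_1^2+\dots+\zeta_d^2-1| .
$$

Lundin's formula (Lundin 1985 [12]; see also [8, Chapter 5]) identifies $V$ as the extremal function of the real ball $B$. In particular, every polynomial $S$ satisfies

$$
|S(\zeta)|\le e^{(\deg S)V(\zeta)}\max_B|S|,\qquad\zeta\in\mathbb C^d. \tag{9}
$$

To cover lattice models as well, we call an entire function $p$ *admissible of order $K$* if

$$
p\ge0\text{ on }B,\qquad\max_Bp=1,\qquad|p(\zeta)|\le3e^{2KV(\zeta)}\ \text{ for }|\operatorname{Im}\zeta|\le1 .
$$

We write $\check\psi(x)=\int\psi(\xi)e^{ix\cdot\xi}d\xi$ and $\operatorname{sinc}z=\sin z/z$.

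### 4.1 Construction of the test function

We place one bump at a maximum point of $p$ on $B$ and subtract a translate of it placed just outside $B$.

**Lemma 4.1.** *There are $c_1,c_2>0$, depending only on $d$ and $\alpha$, with the following property. Let $K\ge K_0$, let $L$ be an integer with $1\le L\le c_1K$, and let $p$ be admissible of order $K$. Then there is a function $\psi=\psi_1-\psi_2$, with $0\le\psi_1,\psi_2\le1$, such that:*

*(i) $(1+|\xi|)^{2K}\psi$ is integrable, $\int\psi=0$, and $\check\psi$ is supported in $|x|\le27\sqrt d\,K^2/L$;*

*(ii) $\int_Bfp\,\psi_1\ge2c_2K^{-d-1}$ and $(\max f)\int_{B\cup\{|\xi|\ge5\}}\psi_2\le c_2K^{-d-1}$;*

*(iii) $|(p\psi)^\vee(x)|\le C^L(\det D)\,e^{-|Dx|}$, where $D$ is a symmetric matrix with eigenvalues $K^{-2},K^{-1},\dots,K^{-1}$.*

*Proof.* After a rotation, $p(\rho_0e_1)=1$ for some $\rho_0\in[0,1]$. For $z=(u,v)\in\mathbb C\times\mathbb C^{d-1}$, put $Dz=(u/K^2,v/K)$. Then $\det D=K^{-d-1}$.

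We first bound $p$ in these coordinates. Let $0\le\rho\le1$ and $\zeta=\rho e_1+Dz$. With $a=|u|/K^2$ and $\Theta=2a+a^2+|v|^2/K^2$, we have

$$
|\zeta|^2\le\rho^2+\Theta,\qquad\Big|\sum_j\zeta_j^2-1\Big|\le1-\rho^2+\Theta .
$$

Hence $\sinh V(\zeta)\le\sqrt\Theta\le\sqrt{2a+a^2}+\sum_j|v_j|/K$. The function $\operatorname{arsinh}$ is subadditive on $[0,\infty)$. It also satisfies $\operatorname{arsinh}\sqrt{2a+a^2}\le\sqrt{2a}$ and $e^{\operatorname{arsinh}s}\le1+2s$. Therefore

$$
|p(\rho e_1+Dz)|\le3e^{3\sqrt{|u|}}\prod_j\Big(1+\frac{2|v_j|}K\Big)^{2K},\qquad|\operatorname{Im}z|\le1. \tag{10}
$$

Next we build a bump that absorbs this growth. Let $m=\lceil12K^2/L\rceil$, and set

$$
\beta(u)=\prod_{k\ge1}\operatorname{sinc}^2\frac u{k^2},\qquad\Psi(u,v)=\beta\Big(\frac u{L^2}\Big)^{8L}\prod_j\operatorname{sinc}^{2m}\frac{v_j}K .
$$

For real $a$ and $b$ we have $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$ and $\sin^2a\le a^2/(1+a^2/3)$. It follows that

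$$
|\operatorname{sinc}(a+ib)|^2\le\frac{\cosh^2b}{1+a^2/3}\le\frac{e^{b^2}}{1+a^2/3}.
$$

When this is applied to $\beta(a+ib)$, each $k$ with $k^2\le|a|/3$ contributes a denominator of at least $4$. So $|\beta(a+ib)|\le4e^{2b^2-\sqrt{|a|}/2}$. For the other factors of $\Psi$, let $\theta=L/K\le1$ and $a\ge0$. Then

$$
1+2a\le(1+\theta)(1+a^2/\theta)\le e^\theta(1+a^2/3)^{3/\theta},
$$

so that $(1+a^2/3)^{-m}\le e^{4L}(1+2a)^{-4K}$. Since $m\le13K^2$, these bounds combine to give

$$
|\Psi(z)|\le C^Le^{-4\sqrt{|u|}}\prod_j\Big(1+\frac{2|v_j|}K\Big)^{-4K},\qquad|\operatorname{Im}z|\le1. \tag{11}
$$

We use (11) together with $(1+2|v_j|/K)^{2K}\ge(1+|v_j|)^2$. For real $z$, the inequalities $1-a^2/3\le\operatorname{sinc}^2a\le1$ give $1-5|z|^2\le\Psi(z)\le1$.

With a constant $A\ge1$ to be fixed below, we define

$$
\xi^{(1)}=\rho_0e_1,\qquad\xi^{(2)}=\Big(1+\frac{A^2L^2}{K^2}\Big)e_1,\qquad\psi_i(\xi^{(i)}+Dz)=\Psi(z).
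$$

(i) The integrability follows from (11), and $\int\psi=0$ because $\psi_2$ is a translate of $\psi_1$. The function $\operatorname{sinc}\lambda\xi_j$ is the Fourier transform of a probability measure on $[-\lambda,\lambda]$. Adding up the lengths, we see that on the support of $\check\psi$ we have $|x_1|\le(8\pi^2/3)K^2/L$ and $|x_j|\le2m$ for $j\ge2$. Both bounds are at most $27K^2/L$.

(ii) By (10), $|p(\xi^{(1)}+Dz)|\le C$ for complex $|z|\le1$. By Cauchy's estimates, there is a constant $r_0\in(0,1/4]$ such that $|p(\xi^{(1)}+Dz)-1|\le1/2$ for $|z|\le r_0$.

Consider the real $z$ with $-r_0/2\le u\le-r_0/4$ and $|v|\le r_0/2$. For these, $\Psi(z)\ge1/2$ and $\xi^{(1)}+Dz\in B$. The inclusion is clear if $\rho_0\le1/2$, and otherwise

$$
|\xi^{(1)}+Dz|^2\le\rho_0^2+(2\rho_0u+|z|^2)/K^2\le\rho_0^2 .
$$

Since $fp\,\psi_1\ge0$ on $B$, this gives the first inequality and fixes $c_2$.

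If $\xi^{(2)}+Dz\in B$, then $u\le-A^2L^2$. So (11) gives $\int_B\psi_2\le(Ce^{-A})^LK^{-d-1}$, with $C$ independent of $A$. We fix $A$ so large that this is at most half of the required bound.

Take $c_1\le1/A$, so that $|\xi^{(2)}|\le2$. If $|\xi^{(2)}+Dz|\ge5$, then either $|u|\ge K^2/\sqrt d$ or $|v_j|\ge K/\sqrt d$ for some $j$. Hence $\int_{|\xi|\ge5}\psi_2\le C^Le^{-cK}K^{-d-1}$. This is at most the other half when $c_1$ is small and $K_0$ is large.

(iii) Let $\Phi_i(z)=p(\xi^{(i)}+Dz)\Psi(z)$. For $i=2$, we use (10) with $\rho=1$ and with $u+A^2L^2$ in place of $u$, which costs a factor $e^{3AL}$. For both values of $i$,

$$
|\Phi_i(z)|\le C^Le^{-\sqrt{|u|}}\prod_j(1+|v_j|)^{-2},\qquad|\operatorname{Im}z|\le1 .
$$

Shifting the domain of integration by $iy/|y|$ gives $|\check\Phi_i(y)|\le C^Le^{-|y|}$. Finally, $|(p\psi_i)^\vee(x)|=(\det D)|\check\Phi_i(Dx)|$. ∎

### 4.2 Bounds for the covariance error

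The covariance of a Markov model satisfies $p(i\nabla)C_p=\delta_0$. We use this equation only inside the window. The lower bounds therefore cannot be avoided by imposing periodic or other boundary conditions outside it.

**Theorem 4.2.** *Let $K\ge K_0$ and $1\le T<\infty$. Let $p\not\equiv0$ be a polynomial of degree at most $2K$ that is non-negative on $B$. Let $G$ be continuous on $|x|\le T$ and satisfy $p(i\nabla)G=b\,\delta_0$ in $|x|<T$ for some constant $b$. Then*

$$
\sup_{|x|\le T}|G(x)-C_X(x)|\ge\begin{cases}cK^{-d-1}e^{-CK^2/T},&T\ge K,\\ (cT/K)^{2K},&T\le K.\end{cases}
$$

*Proof.* Denote the supremum by $\varepsilon$. We may assume that $\max_Bp=1$, and then $p$ is admissible of order $K$ by (9).

Suppose that $(1+|\xi|)^{2K}\psi$ is integrable, that $\int\psi=0$, and that $\check\psi$ is supported in $|x|\le T/2$. Then $\check\psi\in C^{2K}$, and by mollification it can be used as a test function:

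$$
\int G\,(p\psi)^\vee dx=\int G\;p(-i\nabla)\check\psi\,dx=b\,\check\psi(0)=0 .
$$

By Fourier inversion, we conclude that

$$
\int_Bfp\,\psi\,d\xi=\int(C_X-G)(p\psi)^\vee dx\le\varepsilon\,\|(p\psi)^\vee\|_1. \tag{12}
$$

Let first $T\ge C_0K$, where $C_0$ is a large constant. Then $L=\lceil54\sqrt d\,K^2/T\rceil$ is at most $c_1K$. With $\psi$ from Lemma 4.1, (12) gives $c_2K^{-d-1}\le C^L\varepsilon$, as required.

Let next $T\le K$. Put $m=K+d$ and $\lambda=T/(4m)\le1/4$, and take

$$
\psi(\xi)=\operatorname{sinc}^{2m}|\lambda\xi|-\operatorname{sinc}^{2m}|\lambda\xi-3e_1| .
$$

By the Paley–Wiener theorem, $\check\psi$ is supported in $|x|\le2m\lambda=T/2$. On $B$ we have $\psi\ge(47/48)^m-4^{-m}\ge2^{-m}$. Also, $\int_Bfp\ge2c_2K^{-d-1}$ by Lemma 4.1(ii). So the left-hand side of (12) is at least $c^K$.

By (9), $|p(\xi)|\le(2+2|\xi|)^{2K}$ for real $\xi$. Hence $|p\psi|\le(C/\lambda)^{2K}(1+\lambda|\xi|)^{-2d}$. The Cauchy–Schwarz inequality and Plancherel's theorem give

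$$
\|(p\psi)^\vee\|_1\le CT^{d/2}\|p\psi\|_2\le(T/\lambda)^{d/2}(C/\lambda)^{2K}\le(CK/T)^{2K}.
$$

The second bound of the theorem follows from (12).

If $K\le T\le C_0K$, we restrict $G$ to $|x|\le K$. The second bound then gives $\varepsilon\ge c^{2K}\ge e^{-CK^2/T}$. ∎

Since $E_K(T)$ is non-decreasing in $T$, the case $T=\infty$ follows as well. Together with Theorem 3.3, this establishes our main result.

**Theorem 4.3.** *Let $d\ge1$ and $\alpha\in\mathbb R$. There are positive constants $c$, $C$ and $K_0$, depending only on $d$ and $\alpha$, such that (1) and (2) hold for all $K\ge K_0$.*

**Corollary 4.4.** *Let $\varepsilon>0$ be sufficiently small. The least $K$ with $E_K(T)\le\varepsilon$ is comparable to $\varepsilon^{-1/(d+1)}$ if $T=\infty$. It is comparable to $\sqrt{T\log(1/\varepsilon)}$ if $\log(1/\varepsilon)\le T\le\varepsilon^{-1/(d+1)}$.*

*Proof.* The first claim is immediate from (1). For the second, let $\Lambda=\log(1/\varepsilon)$ and write $K=a\sqrt{T\Lambda}$. If $a$ is a small constant, then $K\le T$, and (1) gives

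$$
E_K(T)\ge c\Lambda^{-(d+1)/2}\varepsilon^{1/2+Ca^2}>\varepsilon .
$$

If $a$ is a large constant, then (1) with $\max\{T,K\}$ in place of $T$ gives $E_K(T)\le Ce^{-ca\Lambda}\le\varepsilon$. Finally, $E_K(T)$ is non-increasing in $K$. ∎

## 5. Discrete fields

We now work on the lattice $h\mathbb Z^d$, where $0<h\le1$. A *lattice model of order $K$* is an even, non-negative trigonometric polynomial

$$
p(\xi)=\sum_{\mathbf k\in\mathbb Z^d,\ |\mathbf k|_\infty\le K}p_{\mathbf k}\,e^{ih\mathbf k\cdot\xi}
$$

whose reciprocal is integrable over $Q_h=(-\pi/h,\pi/h)^d$. Its covariance is

$$
C_p^{(h)}(x)=\frac1{(2\pi)^d}\int_{Q_h}\frac{e^{-ix\cdot\xi}}{p(\xi)}\,d\xi,\qquad x\in h\mathbb Z^d .
$$

Its precision matrix has the entries $h^dp_{\mathbf i-\mathbf j}$, so $K$ is the stencil radius. The finite difference models of [14] are of this form. Let $E_K^{(h)}(T)$ be the infimum, over these models, of $\sup|C_p^{(h)}(x)-C_X(x)|$, where $x$ runs over the lattice points with $|x|\le T$.

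The next two lemmas transfer the lower and the upper bound, respectively.

**Lemma 5.1.** *There is an integer $N_1$, depending only on $d$, such that every lattice model of order $K$ with $\max_Bp=1$ is admissible of order $K'=N_1K$.*

*Proof.* We interpolate in each variable at the nodes $s_j=j/(K\sqrt d)$, $|j|\le K$. The product grid lies in $B$. The fundamental trigonometric polynomials are

$$
\ell_j(z)=\prod_{k\ne j}\frac{\sin(h(z-s_k)/2)}{\sin(h(s_j-s_k)/2)} .
$$

For $|\operatorname{Im}z|\le6$, each numerator has modulus at most $Ch(1+|z|)$. Each denominator has modulus at least $h|s_j-s_k|/\pi$. Since $\prod_{k\ne j}|j-k|\ge(K!)^2\ge(K/e)^{2K}$, we obtain

$$
|p(\zeta)|\le\big(C(1+|\zeta|)\big)^{2dK},\qquad|\operatorname{Im}\zeta|\le6. \tag{13}
$$

We have $e^{2V(\zeta)}\ge|\zeta|^2$. So (13) gives the required bound for $|\zeta|\ge3$ when $N_1$ is large.

For $|\zeta|\le3$, let $S$ be the Taylor polynomial of $p$ at the origin of degree $2K'$. By (13) on $|\zeta|\le6$, we have $|p-S|\le C^K4^{-K'}\le1$ on $|\zeta|\le3$. Thus $|S|\le2$ on $B$, and (9) gives $|p|\le1+2e^{2K'V}\le3e^{2K'V}$. ∎

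**Lemma 5.2.** *Let $P$ be as in Lemma 3.2, let $p(\xi)=P(|\xi|^2)$, and let $\varepsilon_0$ be as in (8). There is an integer $N_2$, depending only on $d$ and $\alpha$, such that for every $h\in(0,1]$ some lattice model $\tilde p$ of order $N=N_2K$ satisfies*

$$
\int_{\mathbb R^d}\Big|\frac{1_{Q_h}}{\tilde p}-\frac1p\Big|\,d\xi\le C\varepsilon_0 .
$$

*Proof.* Recall that $n\ge K/(6L)>6$ and $L\ge2d$. By (5),

$$
\int_{t\ge0,\ |t-1|\ge1/2}(1+t)^{(d-1)/2}|\eta|\,\frac{dt}{\sqrt t}\le C2^Ln^{-2L-2}\le C3^{-L}(L/K)^{d+1}\le C\varepsilon_0. \tag{14}
$$

By (4) and (14), $P\le C$ on a subset of $[0,1/2]$ of measure $1/4$. Remez's inequality [3, Section 5.1] implies that a polynomial of degree $K$ bounded by one on such a subset is bounded by $C^K$ on $[0,1/2]$. Then (9), in dimension one, gives $|P(t)|\le C^K$ for complex $|t|\le16d$.

We also need a lower bound for $P$. The positive function $u(\rho)=P(\rho^2)$ satisfies $|u''|\le M:=C^K$ on $[-3,3]$. Hence, for $|\rho|\le2$ and $|s|\le1$,

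$$
u(\rho+s)\le u(\rho+s)+u(\rho-s)\le2u(\rho)+Ms^2 .
$$

By (4) and (5), $\int_{\mathbb R}d\rho/u\le C$. If $u(\rho)\le M$, integration over $|s|\le\sqrt{u(\rho)/M}$ shows that $u(\rho)\ge c/M$. Thus $p\ge C^{-K}$ on $|\xi|\le2$.

For $\xi\in Q_h$, put $y_j=(2/h)\sin(h\xi_j/2)$ and $Y=\max_j|y_j|$. The inverse map $\xi_j=(2/h)\arcsin(hy_j/2)$ is holomorphic and bounded by $\pi$ on $|y_j|<2$. As a function of $y$, therefore, $p$ is bounded by $C^K$ on the polydisc of radius $2$. Its homogeneous Taylor term of degree $k$ is at most $C^K(Y/2)^k$ in modulus.

Let $S(y)$ be the sum of the terms of degree less than $2N$, and set

$$
\tilde p=S(y)+\sum_j(3y_j/4)^{2N}.
$$

This is a polynomial of degree $N$ in the quantities $y_j^2=h^{-2}(2-2\cos h\xi_j)$. If $N_2$ is large, then

$$
|S-p|\le4C^K(Y/2)^{2N}\le\tfrac12(3Y/4)^{2N}\qquad(Y\le3/2),
$$

$$
|S|\le4C^K(2Y/3)^{2N}\le\tfrac12(3Y/4)^{2N}\qquad(Y\ge3/2).
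$$

Hence $\tilde p\ge p$ for $Y\le3/2$, and $\tilde p\ge\frac12(3Y/4)^{2N}$ otherwise. For $|\xi|\le5/4$ we have $Y\le5/4$, and so $0\le\tilde p-p\le(d+1)(15/16)^{2N}$. The integral in the statement is therefore at most

$$
C^K\Big(\frac{15}{16}\Big)^{2N}+2\int_{|\xi|\ge5/4}\frac{d\xi}p+2\int_{Q_h\cap\{Y\ge3/2\}}\Big(\frac{3Y}4\Big)^{-2N}d\xi .
$$

The second term is at most $C\varepsilon_0$ by (14). The third is at most $C(8/9)^{2N}$, because $Y\ge2|\xi|_\infty/\pi$ on $Q_h$. For large $N_2$, the first and third terms are both at most $C2^{-K}\le C\varepsilon_0$. ∎

**Theorem 5.3.** *There are positive constants $c$, $C$, $C_0$ and $K_0$, depending only on $d$ and $\alpha$, such that*

$$
cK^{-d-1}e^{-CK^2/T}\le E_K^{(h)}(T)\le CK^{-d-1}e^{-cK^2/T}
$$

*whenever $0<h\le1$, $K\ge K_0$ and $C_0K\le T\le\infty$.*

*Proof.* For the upper bound, apply Lemma 5.2 to the model of order $\lfloor K/N_2\rfloor$ constructed in the proof of Theorem 3.3.

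For the lower bound we may take $T<\infty$. Let $G$ be the covariance of a lattice model. Let $p$ be the multiple of that model with $\max_Bp=1$, so that $\sum_{\mathbf k}p_{\mathbf k}G(x-h\mathbf k)=0$ at all lattice points $x\ne0$. By Lemma 5.1, for large $C_0$ we may apply Lemma 4.1 with the order $K'$ and with $L=\lceil54\sqrt d\,K'^2/T\rceil$. The function

$$
\chi=(p\psi)^\vee=\sum_{\mathbf k}p_{\mathbf k}\check\psi(\,\cdot+h\mathbf k)
$$

is supported in $|x|\le T/2+\sqrt d\,K\le T$. Since $\check\psi(0)=0$, the lattice sum $\sum_xG(x)\chi(x)$ vanishes. Poisson's summation formula and the periodicity of $p$ give

$$
h^d\sum_x(C_X-G)(x)\chi(x)=\int_Bf(\xi)p(\xi)\sum_{\mathbf l\in\mathbb Z^d}\psi\Big(\xi+\frac{2\pi\mathbf l}h\Big)d\xi\ge c_2K'^{-d-1}.
$$

Here we used Lemma 4.1(ii), as the balls $B+2\pi\mathbf l/h$ with $\mathbf l\ne0$ are disjoint and lie in $|\xi|\ge5$.

On each lattice cell, $|Dx|$ varies by at most $\sqrt d$. So Lemma 4.1(iii) gives $h^d\sum_x|\chi(x)|\le C^L$. The error is therefore at least $c_2C^{-L}K'^{-d-1}$. ∎

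Some restriction on $T$ is necessary in Theorem 5.3. For $d=h=1$, the Yule–Walker autoregression of order $K$ reproduces all lags $|x|\le K$ exactly (see [7]).

## 6. Conclusion

We have determined the accuracy that stationary Markov models of high order can reach for a band-limited Matérn covariance. Over all lags, the Taylor series gives the rate $K^{-1}\log K$, and the best rate is exactly $K^{-d-1}$. On a window of radius $T\ge K$ there is a further gain, exponential in $K^2/T$. Anisotropic polynomials, boundary conditions outside the window and, for $T\ge C_0K$, lattice stencils can change only the constants.

The constants in the two exponents of (1) do not match, and finding the sharp one remains open. The lower bounds do not cover models with variable coefficients or latent components. The approximations of Section 3 are obtained from finite-dimensional convex problems, but we have not studied their numerical conditioning.
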